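# Sharp Conditions for Multimodal Lower Levels in Local-PL Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence guarantees for nonconvex-PL bilevel optimization have been extended to multimodal lower-level problems through a *local* Polyak-Łojasiewicz (PL) condition. This condition compares each point with its own gradient-descent limit instead of the global minimum. We ask whether any multimodal function satisfies it. For an $L$-smooth local-PL function on $\mathbb{R}^p$, we prove that gradient descent always ends within $\frac L4\mathcal H^2(E)$ of the optimal value, where $E$ is the set of critical points without a Hessian and $\mathcal H^2$ is two-dimensional Hausdorff measure. Hence local PL implies global PL with the same constant for all twice differentiable functions, and for all functions when $p\le 2$. The bound is sharp up to a constant. In every dimension $p\ge3$, we construct a local-PL function, with an absolute condition number, whose local minimum values are dense in an interval. Finally, for every $\eta>0$ and a condition number depending only on $\eta$, finding an $\epsilon$-optimal lower-level point needs $\Omega((c/\epsilon)^{(1-\eta)p/2})$ queries. A pruned grid search shows that $\eta$ cannot be removed.

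## 1. Introduction

Many learning tasks, including hyper-parameter learning and meta learning, take the bilevel form

$$
\min_{x\in\mathbb R^d,\;y\in y^*(x)} f(x,y)+\phi(x)\qquad \text{s.t.}\quad y^*(x)=\arg\min_{y\in\mathbb R^p} g(x,y). \tag{1}
$$

When $g(x,\cdot)$ is nonconvex, it is common to assume the PL condition (Polyak, 1963; Karimi et al., 2016). This makes every lower-level critical point a global minimizer.

To allow several local minima, Liu et al. (2022) introduced the local PL condition in attraction basins for their BOME method. Let $y^\diamond(x,y)$ be the limit of gradient descent on $g(x,\cdot)$ started at $y$. The condition is

$$
\|\nabla_y g(x,y)\|^2\ge 2\mu\big(g(x,y)-g(x,y^\diamond(x,y))\big)\quad\text{for all }(x,y). \tag{2}
$$

Subsequently, Huang (2024) proposed the Hessian/Jacobian-free method HJFBiO and stated an $O(1/T)$ rate in two settings. Theorem 4.4 of that paper treats a unimodal lower level under global PL, and Theorem 4.10 treats a multimodal lower level under (2).

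The two papers impose (2) under different regularity. BOME assumes a Lipschitz gradient, while HJFBiO also assumes a Lipschitz Hessian in $y$. To our knowledge, no multimodal function satisfying (2) has been exhibited in either class. The usual double well fails, because points near its barrier have a small gradient and a large remaining decrease. This leads to the following question.

> **Can a function that satisfies the local PL condition have a local minimum that is not global?**

The answer is no in the class used by HJFBiO. With only a Lipschitz gradient, it is yes exactly when $p\ge3$.

**Table 1.** Local minimum values of an $L$-smooth lower level, and the queries needed to find an $\epsilon$-optimal point when a minimizer lies in $[-1,1]^p$. Here $\kappa=L/\mu$. The lower bound holds for every $\eta>0$ once $\kappa\ge\kappa(\eta)$. The last upper bound holds for every $\kappa$ with some $\eta'=\eta'(\kappa,p)>0$.

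| Condition on $g(x,\cdot)$ | Reference | Local minimum values | Queries |
|---|---|---|---|
| Global PL | Polyak (1963) | one | $O(\kappa\log(Lp/\epsilon))$ |
| Local PL, twice differentiable | Corollary 4.3 | one | $O(\kappa\log(Lp/\epsilon))$ |
| Local PL, $p\le2$ | Corollary 4.3 | one | $O(\kappa\log(Lp/\epsilon))$ |
| Local PL, $\mu$-weakly convex | Theorem 4.5 | one | $O(\kappa\log(Lp/\epsilon))$ |
| Local PL, $p\ge3$ | Theorems 4.6, 4.8 | can be dense in an interval | $\Omega(\epsilon^{-(1-\eta)p/2})$, $O(\epsilon^{-(1-\eta')p/2})$ |

Our contributions are as follows.

(i) We bound the spread of the critical values of a local-PL function by $\frac L4\mathcal H^2(E)$. The bound does not depend on $p$ or $\mu$. In particular, the multimodal setting of Huang (2024) contains only unimodal problems.

(ii) We construct multimodal local-PL functions in every dimension $p\ge3$. In $\mathbb R^3$, the example is $C^\infty$ outside a Cantor set of finite $\mathcal H^2$ measure, so the bound in (i) is sharp up to a constant.

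(iii) We show that local PL alone makes the lower-level problem of (1) almost as hard as general smooth global optimization. For $p\ge 3$, the optimal exponent of $1/\epsilon$ is below $p/2$ for every $\kappa$ and tends to $p/2$ as $\kappa\to\infty$.

### Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $B(z,\rho)$ for a closed ball. For $I\subset\mathbb R$, $|I|$ is its outer Lebesgue measure. We use the normalization

$$
\mathcal H^2(E)=\lim_{\rho\downarrow0}\ \inf\Big\{\sum_i(\operatorname{diam}U_i)^2:\ E\subset\bigcup_iU_i,\ \operatorname{diam}U_i\le\rho\Big\}.
$$

Condition (2) concerns each $x$ separately. We therefore fix $x$ and write $g(y)$ for $g(x,y)$.

## 2. Preliminaries

### 2.1 Assumptions

**Assumption 2.1.** The function $g:\mathbb R^p\to\mathbb R$ has an $L$-Lipschitz gradient, and the step size satisfies $0<\lambda\le1/L$.

Let $\mathcal T(y)=y-\lambda\nabla g(y)$ be the gradient step.

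**Assumption 2.2 (Local PL).** There is $\mu\in(0,L]$ such that, for every $y$, the attraction point $\pi(y)=\lim_{t\to\infty}\mathcal T^t(y)$ exists and

$$
\|\nabla g(y)\|^2\ge2\mu\big(g(y)-g(\pi(y))\big).
$$

This is Assumption 4 of Liu et al. (2022) and Assumption 4.7 of Huang (2024). The constant $\mu$ is the same at all points, as the rates in both papers require. The name "local PL" is also used elsewhere for a PL inequality in a neighborhood of a minimizer. We do not study that condition.

We call $g$ *globally $\mu$-PL* if $\|\nabla g\|^2\ge2\mu(g-\inf g)$ everywhere. Define

$$
K=\{y:\nabla g(y)=0\},\qquad E=\{a\in K:\nabla g\text{ is not differentiable at }a\},
$$

$$
\Gamma(g)=\sup_y g(\pi(y))-\inf_y g(y).
$$

Thus $\Gamma(g)$ is the worst suboptimality of a gradient-descent limit. Under Assumption 2.2, $g$ is globally $\mu$-PL if and only if $\Gamma(g)=0$.

### 2.2 Useful Lemmas

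All proofs are in Appendix A. The first lemma adapts the classical path-length argument (Łojasiewicz, 1963; Absil et al., 2005).

**Lemma 2.3.** *Let Assumption 2.1 hold. If Assumption 2.2 holds on a dense set of points $y$, then it holds everywhere. In that case, for all $y$ and $t\ge0$,*

$$
\|\mathcal T^t(y)-\pi(y)\|\le\frac2\mu(1-\lambda\mu)^{t/2}\|\nabla g(y)\|,\qquad
\|\nabla g(\mathcal T^t(y))\|^2\le\frac{(1-\lambda\mu)^t}{\lambda\mu}\|\nabla g(y)\|^2. \tag{3}
$$

*Conversely, suppose $\|\nabla g(\mathcal T^t(y))\|\le M\varrho^t\|\nabla g(y)\|$ for all $y,t$, with constants $M$ and $\varrho<1$. Then Assumption 2.2 holds for some $\mu$.*

So local PL says exactly that gradient descent drives the gradient to zero linearly, uniformly over starting points. Requiring it only for almost every starting point changes nothing.

**Lemma 2.4.** *Under Assumptions 2.1 and 2.2, $\pi$ is a continuous retraction of $\mathbb R^p$ onto $K$. The set $K$ is path connected, and $g(K)$ is an interval of length $\Gamma(g)$. Moreover,*

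$$
|g(a)-g(b)|\le\frac L4\|a-b\|^2\qquad\text{for all }a,b\in K. \tag{4}
$$

## 3. Construction of Multimodal Local-PL Functions

By Lemma 2.4, a multimodal example must be nonconstant on a connected set of critical points. Whitney (1935) discovered that such functions exist. We need in addition that gradient descent converges to this set at a uniform linear rate.

We first build a globally PL function $V$ whose set of minimizers is folded at every scale. We then add a Whitney-type perturbation whose gradient is dominated by $\nabla V$.

Fix $\ell\in\{3,4,5\}$ and an integer $m\ge16$. Write $z=(s,w)\in\mathbb R\times\mathbb R^{\ell-1}$, and set

$$
C=\{|s|\le1,\ \|w\|\le1\},\qquad N=m^\ell,\qquad r=\frac1{4m}.
$$

Note that $Nr^2\ge1$. Let $c_1,\dots,c_N$ be the centers of the $N$ congruent subcubes of $[-\frac12,\frac12]^\ell$, and put $S_j(z)=c_j+rz$. The sets $S_j(C)$ are disjoint subsets of $\operatorname{int}C$. For a word $\alpha=(j_1,\dots,j_k)$, put $S_\alpha=S_{j_1}\circ\dots\circ S_{j_k}$. These maps define the Cantor set

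$$
Z=\bigcap_{k\ge1}\ \bigcup_{\alpha\text{ of length }k}S_\alpha(C).
$$

**Lemma 3.1.** *There are a constant $A=A(m)\ge1$ and nonnegative functions $V,q$ on $\mathbb R^\ell$ that have $A$-Lipschitz gradients, are $C^\infty$ outside $Z$, and satisfy the following.*

1. *$V\le A\|\nabla V\|^2$ and $\|\nabla q\|\le A\|\nabla V\|$ everywhere.*
2. *$V(S_jz)=r^2V(z)$ for all $z\in C$ and all $j$.*
3. *$q\ge3/4$ outside a compact subset of $\operatorname{int}C$.*
4. *For every $v$ in a dense subset of $[0,1]$, there is $z\in\operatorname{int}C$ such that $V(z)=0$ and $q=v+V$ near $z$.*

Fix a $C^\infty$ cutoff $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $(-\frac34,\frac34)$. Set

$$
\sigma=\frac1{2A(\|\chi'\|_\infty+\|\chi''\|_\infty)}.
$$

Given $p\ge3$, split $y\in\mathbb R^p$ into blocks $y^1,\dots,y^n$ with dimensions in $\{3,4,5\}$. Apply Lemma 3.1 in each block with the same $m$, and let

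$$
W(y)=\sum_iV(y^i),\qquad Q(y)=\sum_iq(y^i).
$$

Now let $\alpha$ consist of one word of length $k\ge0$ for each block, and let $S_\alpha$ act blockwise. The *cell* $\mathcal C_\alpha$ is the image under $S_\alpha$ of the product of the cylinders $C$. For each $k$, there are $m^{kp}$ disjoint cells, all inside $[-1,1]^p$. We define

$$
g_\alpha(y)=W(y)-\sigma r^{2k}\,\chi\big(Q(S_\alpha^{-1}y)\big). \tag{5}
$$

**Lemma 3.2.** *Every $g_\alpha$ satisfies Assumptions 2.1 and 2.2 with $L=2A$ and $\mu=1/(72A)$, for every $\lambda\in(0,1/L]$. Outside $\mathcal C_\alpha$ we have $g_\alpha=W\ge0$. The minimum of $g_\alpha$ is $-\sigma r^{2k}$, and it is attained in $\mathcal C_\alpha$.*

These constants do not depend on $p$, $k$ or $\alpha$.

## 4. Landscape and Complexity Analysis

### 4.1 When Local PL Forces a Unimodal $g$

For a matrix $H$ with $\|H\|\le L$, let $\varsigma(H)$ be its smallest nonzero singular value, with $\varsigma(0)=L$. Put $\delta(H)=\mu\varsigma(H)/(12L)$. We call a compact set $D\subset K$ *flat* if there are such a matrix $H$ and a positive radius $\rho\ge2\operatorname{diam}D$ with

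$$
\|\nabla g(a+v)-Hv\|\le\delta(H)\|v\|\qquad\text{for all }a\in D,\ \|v\|\le\rho. \tag{6}
$$

The key step is that a critical path can be rerouted so that a flat set contributes nothing to the change in $g$.

**Lemma 4.1.** *Under Assumptions 2.1 and 2.2, let $D$ be flat and $a,b\in D$. There is a continuous path $\gamma$ from $a$ to $b$ in $K\cap B(a,3\|a-b\|)$ such that $|g(\gamma([0,1])\cap D)|=0$.*

Countably many flat sets cover $K\setminus E$. Baire's theorem in the space of critical paths handles all of them at once and gives our first main result.

**Theorem 4.2.** *Under Assumptions 2.1 and 2.2,*

$$
\Gamma(g)\le\frac L4\,\mathcal H^2(E).
$$

**Corollary 4.3.** *Under Assumptions 2.1 and 2.2, $g$ is globally $\mu$-PL if $p\le2$, or if $g$ is twice differentiable at every critical point. If $g$ has an invertible Hessian at every attraction point, then it has exactly one critical point.*

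**Remark 4.4.** The hypotheses of Theorem 4.10 in Huang (2024) include our two assumptions and an invertible Hessian at every attraction point. Hence each $g(x,\cdot)$ is globally $\mu$-PL with a unique minimizer, and that theorem covers no problem beyond Theorem 4.4 of the same paper. This special case needs only the connectedness of $K$. Theorem 4.2 shows that dropping invertibility, or even continuity of the Hessian, still admits no suboptimal local minimum. Semialgebraic functions admit none either, since they have finitely many critical values and $g(K)$ is an interval.

A bound on negative curvature can replace second derivatives.

**Theorem 4.5.** *Under Assumptions 2.1 and 2.2, if $g+\frac\mu2\|\cdot\|^2$ is convex, then $g$ is globally $\mu$-PL.*

### 4.2 Multimodal $g$ and Its Query Complexity

**Theorem 4.6.** *There are absolute constants $L,\mu,\sigma>0$ with the following property. For every $p\ge3$, some $g:\mathbb R^p\to\mathbb R$ satisfies Assumptions 2.1 and 2.2 for all $\lambda\in(0,1/L]$, and its local minimum values are dense in $[-\sigma,0]$. For $p=3$, this function is $C^\infty$ outside a Cantor set $Z$ with $\mathcal H^2(Z)\le8$.*

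**Remark 4.7.** For $p=3$, we get $\Gamma(g)\ge\sigma\ge\frac\sigma8\mathcal H^2(E)$. So Theorem 4.2 is sharp up to an absolute factor.

The example also shows that local PL does not imply the envelope formula used by value-function methods. Put $\tilde g(x,y)=g(y-x)$. Then $y^\diamond(x,y)=x+\pi(y-x)$, and the partial gradient $\nabla_x\tilde g$ vanishes at every point $(x,y^\diamond(x,y))$. Yet the local value function $x\mapsto g(\pi(y-x))$ is not constant.

We now consider the cost of approximately satisfying the lower-level constraint in (1). Let $\mathcal F_p(L,\mu)$ consist of the functions that satisfy Assumptions 2.1 and 2.2 for some $\lambda$ and have a global minimizer in $[-1,1]^p$. A point $\hat y$ is *$\epsilon$-optimal* if $g(\hat y)\le\min g+\epsilon$. For fixed $p$ and $L$, plain grid search finds one with $O(\epsilon^{-p/2})$ queries, without any PL condition.

---

**Algorithm 1** Pruned Grid Search

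1. **Input:** $L$, $\mu$, and $0<\epsilon<Lp/2$. Let $J$ be the least odd integer with $J\ge8\kappa\sqrt p$, and let $k=\lceil\frac12\log_J\frac{Lp}{2\epsilon}\rceil$. The only live cube is $[-1,1]^p$.
2. **For** $i=1,\dots,k$, process each cube that is live at the start of the round:
   - Split it into $J^p$ congruent children, and query $g$ and $\nabla g$ at their centers.
   - If some center has $\|\nabla g\|>L\sqrt p\,J^{-i}$, discard one such child. Otherwise discard the central child.
   - Replace the cube by its remaining children.
3. **Output:** the queried point of least value.

---

**Theorem 4.8.**

*(a) For every $\eta\in(0,1)$ there are $L,\mu,c>0$, depending only on $\eta$, such that the following holds for all $p\ge3$ and $0<\epsilon\le c$. Suppose a randomized algorithm makes at most $T$ queries and, on every $g\in\mathcal F_p(L,\mu)$, returns an $\epsilon$-optimal point with probability at least $1/2$. Then*

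$$
T\ge\frac12\Big(\frac c\epsilon\Big)^{(1-\eta)p/2}-1.
$$

*This holds for every oracle whose answer depends only on the germ of $g$ at the query point.*

*(b) For all $p,L,\mu$, Algorithm 1 returns an $\epsilon$-optimal point of every $g\in\mathcal F_p(L,\mu)$. Its number of queries is at most*

$$
2J^p\Big(\frac{Lp}{2\epsilon}\Big)^{(1-\eta')p/2},\qquad \eta'=1-\frac{\log(J^p-1)}{\log J^p}>0.
$$

**Remark 4.9.** On the hard functions in part (a), gradient descent finds an $\epsilon$-stationary point in $O(\log(1/\epsilon))$ steps from any fixed start, by (3). Thus uniform linear convergence to stationarity certifies global optimality for twice differentiable functions. With only a Lipschitz gradient, it is compatible with a cost of global minimization that is exponential in $p$.

## 5. Conclusions

Local PL in attraction basins coincides with global PL unless the Hessian fails to exist on a critical set of positive $\mathcal H^2$ measure. This is impossible in dimensions one and two. From dimension three on, multimodal examples exist, and the lower-level problem can be nearly as costly as grid search. We have not determined the smallest condition number that permits multimodality, or the rate at which the optimal exponent approaches $p/2$.

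## A. Detailed Analysis

Besides the theorems of Baire and Brouwer, we use three standard facts.

- **Kirszbraun's theorem.** A Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant.
- **Rademacher's theorem.** A Lipschitz map between Euclidean spaces is differentiable almost everywhere.
- A nonnegative function $U$ on $\mathbb R^p$ with $A$-Lipschitz gradient satisfies $\|\nabla U\|^2\le2AU$.

### A.1 The Attraction Map

**Proof of Lemma 2.3.** Gradient steps do not increase $g$. So on the given dense set,

$$
g(y)-g(\mathcal T^t(y))\le\frac{\|\nabla g(y)\|^2}{2\mu}\qquad\text{for every }t.
$$

By continuity this holds for all $y$.

Fix $y$, and put $y_t=\mathcal T^t(y)$, $u_t=\nabla g(y_t)$ and $\Delta_t=g(y_t)-\lim_ig(y_i)$. The last inequality, applied at $y_t$, and the descent lemma give

$$
0\le2\mu\Delta_t\le\|u_t\|^2,\qquad \Delta_t-\Delta_{t+1}\ge\frac\lambda2\|u_t\|^2. \tag{7}
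$$

Hence $\Delta_{t+1}\le(1-\lambda\mu)\Delta_t$ and $\|u_t\|^2\le2\Delta_t/\lambda$. This gives the second bound in (3). Also,

$$
2\sqrt{\Delta_t}\big(\sqrt{\Delta_t}-\sqrt{\Delta_{t+1}}\big)\ge\Delta_t-\Delta_{t+1}\ge\frac\lambda2\|u_t\|\sqrt{2\mu\Delta_t}.
$$

Thus $\lambda\|u_t\|\le\sqrt{8/\mu}\,(\sqrt{\Delta_t}-\sqrt{\Delta_{t+1}})$. This remains true when $\Delta_t=0$, since then $u_t=0$. Summing shows that $y_t$ converges and that $\|y_t-\pi(y)\|\le\sqrt{8\Delta_t/\mu}$. Together with (7), this proves Assumption 2.2 at $y$ and the first bound in (3).

For the converse, the steps are summable, so $\pi(y)$ exists. Smoothness and $\lambda L\le1$ give

$$
g(y_t)-g(y_{t+1})\le\frac{3\lambda}2\|u_t\|^2. \tag{8}
$$

Summing, $g(y)-g(\pi(y))\le\frac{3\lambda M^2}{2(1-\varrho^2)}\|\nabla g(y)\|^2$. ∎

**Proof of Lemma 2.4.** By (3), the continuous maps $\mathcal T^t$ converge locally uniformly to $\pi$, and $\pi(y)\in K$. Points of $K$ are fixed. So $\pi$ is a continuous retraction, $K$ is path connected, and $g(K)$ is an interval. Since $g(\pi(y))\le g(y)$, we have $\inf_Kg=\inf g$. Thus the interval has length $\Gamma(g)$.

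For $a,b\in K$, both $g(a)$ and $g(b)$ are within $\frac L8\|a-b\|^2$ of $g(\frac{a+b}2)$. This proves (4). ∎

### A.2 Analysis of the Unimodal Case

**Proof of Lemma 4.1.** Take $H$ and $\rho$ from (6), and write $\varsigma=\varsigma(H)$ and $\delta=\delta(H)$. Then $\delta\le\min(\varsigma,\mu)/12$. Let $P$ be the orthogonal projection onto $\ker H$, and let $P^\perp=I-P$.

For $u,u'\in D$ both gradients vanish, so (6) gives

$$
\varsigma\|P^\perp(u-u')\|\le\|H(u-u')\|\le\delta\big(\|P(u-u')\|+\|P^\perp(u-u')\|\big).
$$

Therefore $\|P^\perp(u-u')\|\le\theta\|P(u-u')\|$, where $\theta=2\delta/\varsigma=\mu/(6L)$. By Kirszbraun's theorem, $D$ lies in the graph of a $\theta$-Lipschitz map $\varphi:\ker H\to(\ker H)^\perp$.

Put $v_t=(1-t)Pa+tPb$ and $\beta(t)=v_t+\varphi(v_t)$ for $t\in[0,1]$. This path joins $a$ to $b$ in the graph, and it is $2\|a-b\|$-Lipschitz.

Let $y=\beta(t)$, and let $u$ be a nearest point of $D$. Then $\|y-u\|\le\|y-a\|\le\rho$. Both $y$ and $u$ lie in the graph, so

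$$
\|\nabla g(y)\|\le\|HP^\perp(y-u)\|+\delta\|y-u\|\le(L\theta+\delta)\|y-u\|\le\frac\mu4\operatorname{dist}(y,D).
$$

The first bound in (3), with no steps taken, now gives

$$
\|\pi(y)-y\|\le\tfrac12\operatorname{dist}(y,D). \tag{9}
$$

Define $\gamma=\pi\circ\beta$. It joins $a$ to $b$ in $K$. By (9), $\|\gamma(t)-a\|\le\frac32\|\beta(t)-a\|\le3\|a-b\|$. If $\gamma(t)\in D$, then (9) forces $\operatorname{dist}(\beta(t),D)=0$, and so $\gamma(t)=\beta(t)$. Hence

$$
\gamma([0,1])\cap D\subset\beta([0,1])\cap K.
$$

For every $n$, the right-hand side is a union of $n$ subsets of $K$ with diameter at most $2\|a-b\|/n$. By (4), its image under $g$ has measure at most $L\|a-b\|^2/n$. Let $n\to\infty$. ∎

**Proof of Theorem 4.2.**

*Step 1: countably many flat sets cover $K\setminus E$.* The open balls with center $H$ and radius $\delta(H)/2$ cover the set of matrices $\{\|H\|\le L\}$. Choose a countable subcover, with centers $H_i$.

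Let $K_{i,k}$ be the set of $a\in K$ for which the inequality in (6) holds with $H=H_i$ and $\rho=1/k$. This set is closed. So it is a countable union of compact sets of diameter at most $1/(2k)$, and these sets are flat.

If $a\in K\setminus E$, the derivative of $\nabla g$ at $a$ has norm at most $L$. It is therefore within $\delta(H_i)/2$ of some $H_i$, and then $a\in K_{i,k}$ for large $k$. Enumerate the resulting flat sets as $D_1,D_2,\dots$.

*Step 2: a generic critical path.* Fix $a,b\in K$. Let $\mathcal P$ be the space of continuous paths $[0,1]\to K$ from $a$ to $b$, with the uniform metric. It is complete because $K$ is closed, and it is nonempty by Lemma 2.4. Put

$$
\mathcal U_{j,k}=\{\gamma\in\mathcal P:\ |g(\gamma([0,1])\cap D_j)|<1/k\}.
$$

This set is open. Indeed, for $\gamma\in\mathcal U_{j,k}$, choose an open $O\supset g(\gamma([0,1])\cap D_j)$ with $|O|<1/k$. The compact set $D_j\setminus g^{-1}(O)$ misses $\gamma$, so it misses all nearby paths.

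It is also dense. Given $\gamma$ and $\tau>0$, split $[0,1]$ into finitely many closed intervals whose images have diameter at most $\tau$. Consider an interval whose image meets $D_j$, and let $t'\le t''$ be its first and last times in $D_j$. If $t'<t''$, replace $\gamma$ on $[t',t'']$ by the path of Lemma 4.1 from $\gamma(t')$ to $\gamma(t'')$. After doing this on every such interval, the new path is within $4\tau$ of $\gamma$. It meets $D_j$ in a set whose image under $g$ is null.

By Baire's theorem, some $\gamma$ belongs to every $\mathcal U_{j,k}$.

*Step 3: conclusion.* For this path, $g(\gamma([0,1]))$ is contained in the union of $g(E)$ and a null set. It also contains the interval between $g(a)$ and $g(b)$. So $|g(a)-g(b)|\le|g(E)|$.

For any countable cover $E\subset\bigcup_iU_i$, inequality (4) gives $|g(E)|\le\frac L4\sum_i(\operatorname{diam}U_i)^2$. Take the infimum over covers and the supremum over $a,b$. ∎

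**Proof of Corollary 4.3.** In the twice differentiable case, $E$ is empty. If $p\le2$, then $E$ is Lebesgue null by Rademacher's theorem, and so $\mathcal H^2(E)=0$. In both cases Theorem 4.2 gives $\Gamma(g)=0$.

Every critical point is its own attraction point. If all the Hessians there are invertible, all points of $K$ are isolated. Since $K$ is nonempty and connected, it is a single point. ∎

**Proof of Theorem 4.5.** Put $\xi=\lambda\mu\in(0,1]$, $\theta=1+\xi$, and $\Psi=\lambda(g+\frac\mu2\|\cdot\|^2)$. Both $\Psi$ and $\frac\theta2\|\cdot\|^2-\Psi=\frac12\|\cdot\|^2-\lambda g$ are convex. Hence both have $\theta$-Lipschitz gradients. The second gradient is $\mathcal T$, so $\mathcal T$ is $\theta$-Lipschitz.

The standard inequality for a smooth convex function gives

$$
\Psi(y_t)-\Psi(y_{t+1})-\langle\nabla\Psi(y_{t+1}),y_t-y_{t+1}\rangle\ge\frac1{2\theta}\|\nabla\Psi(y_t)-\nabla\Psi(y_{t+1})\|^2.
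$$

We use the notation of (7). Substituting $y_t-y_{t+1}=\lambda u_t$ and dividing by $\lambda$,

$$
\Delta_t-\Delta_{t+1}\ge\lambda\langle u_{t+1},u_t\rangle-\frac{\lambda\xi}2\|u_t\|^2+\frac\lambda{2\theta}\|\theta u_t-u_{t+1}\|^2=\frac\lambda2\Big(\|u_t\|^2+\frac{\|u_{t+1}\|^2}\theta\Big).
$$

Applying local PL to both terms yields $\Delta_{t+1}\le\varrho\Delta_t$, where $\varrho=(1-\xi^2)/(1+2\xi)$. Note that

$$
\theta^2\varrho=\frac{1+2\xi-2\xi^3-\xi^4}{1+2\xi}<1.
$$

Let $a,b\in K$. The image of the segment $[a,b]$ under $\mathcal T^t$ joins $a$ to $b$ and has length at most $\theta^t\|a-b\|$. By (7), on this curve

$$
\|\nabla g\|\le(\varrho^t/\xi)^{1/2}\max_{[a,b]}\|\nabla g\|.
$$

Integrating along it gives $|g(a)-g(b)|=O((\theta^2\varrho)^{t/2})$, which tends to zero. Hence $\Gamma(g)=0$. ∎

### A.3 Analysis of the Multimodal Case

**Proof of Lemma 3.1.** Put $\bar r=1/(4N)$. Let $s_1<\dots<s_N$ be the centers of the $N$ equal subintervals of $[-\frac12,\frac12]$, and let $e_j=(s_j,0)$.

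The balls $B(c_j,2r)$ have disjoint interiors. They lie in $\operatorname{int}C$, because on them $|s|\le\frac12$ and

$$
\|w\|\le\sqrt{\ell-1}\Big(\frac12-\frac1{2m}\Big)+\frac1{2m}<1.
$$

The balls $B(e_j,2\bar r)$ also have disjoint interiors and lie in $\operatorname{int}C$. Finally, $C\subset B(0,3/2)$.

*Step 1: one fold.* We construct a $C^\infty$ diffeomorphism $\Theta$ of $\mathbb R^\ell$, equal to the identity outside a compact subset of $\operatorname{int}C$, such that

$$
\Theta(c_j+rz)=e_j+\bar rz\qquad(z\in C,\ 1\le j\le N). \tag{10}
$$

Choose smooth paths $\gamma_j:[0,1]\to\operatorname{int}C$ from $c_j$ to $e_j$ that are pairwise distinct at every time. To obtain them, move the points one at a time, first to $N$ new positions and then to their targets. This is possible because removing finitely many points leaves $\operatorname{int}C$ open and connected.

Take $0<\tau<\bar r$ so small that the balls $B(\gamma_j(t),4\tau)$ are disjoint and lie in $\operatorname{int}C$ at every time. The time-one flow of the vector field

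$$
\sum_j\chi\Big(\frac{\|z-\gamma_j(t)\|}{4\tau}\Big)\gamma_j'(t)
$$

translates $B(c_j,2\tau)$ onto $B(e_j,2\tau)$.

Precede this flow by radial diffeomorphisms, supported inside the balls $B(c_j,2r)$, that send $c_j+rz$ to $c_j+\tau z$ for $\|z\|\le3/2$. Follow it by radial diffeomorphisms, supported inside the balls $B(e_j,2\bar r)$, that send $e_j+\tau z$ to $e_j+\bar rz$ for $\|z\|\le3/2$. The composition is $\Theta$.

*Step 2: the first level.* Choose a smooth $\omega:\mathbb R\to[0,1]$ that equals $0$ for $s\le-\frac12$ and $1$ for $s\ge\frac12$. Choose a smooth $\psi$ on $[0,\infty)$ with $\psi'>0$ such that

$$
\psi(u)=(r/\bar r)^2u\quad\text{for }u\le\bar r^2,\qquad \psi(u)=u\quad\text{for }u\ge\tfrac12.
$$

This is possible since $\bar r^2<r^2<\frac12$. There are constants $0<b_1\le1\le b_2$ with $b_1\le\psi'\le b_2$.

Put $V_0=\|w\|^2$ and $h_0=\omega(s)$, and define

$$
\tilde V=(1-\chi(s))\|w\|^2+\chi(s)\psi(\|w\|^2),
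$$

$$
\tilde h=(1-\chi(\|w\|))\,\omega(s)+\frac{\chi(\|w\|)}N\sum_{j=1}^N\omega\Big(\frac{s-s_j}{\bar r}\Big).
$$

These functions are smooth, and they agree with $V_0$ and $h_0$ outside a compact subset of $\operatorname{int}C$. For $z\in C$,

$$
\tilde V(e_j+\bar rz)=r^2V_0(z),\qquad\tilde h(e_j+\bar rz)=\frac{j-1+h_0(z)}N. \tag{11}
$$

Everywhere we have $0\le\tilde V\le b_2\|w\|^2$ and $\|\nabla\tilde V\|\ge\|\nabla_w\tilde V\|\ge2b_1\|w\|$.

Consider a point outside $\bigcup_j(e_j+\bar rC)$. If $\|w\|<\bar r$, then $|s-s_j|>\bar r$ for all $j$, so $\tilde h$ is constant nearby. Hence, at every point outside this union,

$$
\|\nabla\tilde h\|\le\bar r^{-1}\|\nabla\tilde h\|_\infty\|w\|.
$$

Let $V_1=\tilde V\circ\Theta$, $h_1=\tilde h\circ\Theta$, and $\Omega=\mathbb R^\ell\setminus\bigcup_jS_j(C)$. The Jacobian of $\Theta$ and its inverse are bounded. So by (10) there is $A_0$ such that

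$$
V_1\le A_0\|\nabla V_1\|^2,\qquad\|\nabla h_1\|\le A_0\|\nabla V_1\|\qquad\text{on }\Omega. \tag{12}
$$

*Step 3: all levels.* For $k\ge1$, let $V_{k+1}=V_1$ and $h_{k+1}=h_1$ on $\Omega$, and set

$$
V_{k+1}(S_jz)=r^2V_k(z),\qquad h_{k+1}(S_jz)=\frac{j-1+h_k(z)}N\qquad(z\in C). \tag{13}
$$

By (10) and (11), these identities also hold for $k=0$.

Suppose $V_k-V_0$ is smooth with compact support in $\operatorname{int}C$. Then $V_{k+1}-V_1$ is smooth with compact support in the interiors of the sets $S_j(C)$. The same holds for $h_k$. By induction, all these functions are smooth, and they agree with $V_0,h_0$ outside one fixed compact set $C_0\subset\operatorname{int}C$. Also $V_k\ge0$ and $0\le h_k\le1$.

The recursion (13) multiplies Hessians by $1$ and by $1/(Nr^2)\le1$, respectively. So the Hessians of all $V_k,h_k$ have a common bound. It multiplies values by $r^2$ and $1/N$, and gradients by $r$ and $1/(Nr)$. These four factors are at most $r$, so successive differences decay geometrically in the $C^1$ norm.

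The limits $V,h$ therefore have Lipschitz gradients. They equal $V_1,h_1$ on $\Omega$ and satisfy (13) without the level indices. This proves property 2. They agree with $V_k,h_k$ outside the cylinders $S_\alpha(C)$ of level $k$, so they are $C^\infty$ outside $Z$.

Every point outside $Z$ lies in $\Omega$ or has the form $S_\alpha z$ with $z\in C\cap\Omega$. If $\alpha$ has length $k$, then

$$
V(S_\alpha z)=r^{2k}V(z),\quad\nabla V(S_\alpha z)=r^k\nabla V(z),\quad\|\nabla h(S_\alpha z)\|\le r^k\|\nabla h(z)\|.
$$

Thus the inequalities (12) hold for $V,h$ outside $Z$. Since $Z$ has empty interior, they hold everywhere by continuity.

*Step 4: the function $q$.* Put $q=(2h-1)^2+V$. Its gradient is Lipschitz because $h$ and $\nabla h$ are bounded. Moreover $\|\nabla q\|\le(4A_0+1)\|\nabla V\|$. Taking $A$ large enough for all three values of $\ell$ gives the Lipschitz bounds and property 1.

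Outside $C_0$, we have $q=(2\omega(s)-1)^2+\|w\|^2$. This is at least $3/4$ unless $|s|<\frac12$ and $\|w\|^2<\frac34$. This proves property 3.

For $1\le j<N$, the point $\Theta^{-1}\big(\frac{s_j+s_{j+1}}2,0\big)$ lies in $\Omega\cap\operatorname{int}C$. At this point $V=0$, and $h\equiv j/N$ nearby. Apply the maps $S_\alpha$ and use (13). For every fraction $i/N^k\in(0,1)$, we obtain a zero of $V$ in $\operatorname{int}C$ near which $h\equiv i/N^k$. This proves property 4, with $v=(2i/N^k-1)^2$. ∎

**Proof of Lemma 3.2.** Summing over blocks shows that $W$ and $Q$ have $A$-Lipschitz gradients, that $W\le A\|\nabla W\|^2$, and that $\|\nabla Q\|\le A\|\nabla W\|$.

Write $g_\alpha=W+U$. By property 3, $U$ vanishes outside $\mathcal C_\alpha$. At a point $y=S_\alpha z$ of the cell, property 2 gives $\nabla W(y)=r^k\nabla W(z)$. Hence, everywhere,

$$
\|\nabla U\|\le\sigma A\|\chi'\|_\infty\|\nabla W\|\le\tfrac12\|\nabla W\|. \tag{14}
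$$

Along any unit-speed line, $\chi'(Q)\nabla Q$ is locally Lipschitz. Almost everywhere, its derivative has norm at most

$$
|\chi''(Q)|\,\|\nabla Q\|^2+A\|\chi'\|_\infty\le2A\|\chi''\|_\infty+A\|\chi'\|_\infty.
$$

Here we used $\|\nabla Q\|^2\le2AQ$ and $\chi''(Q)=0$ for $Q\ge3/4$. The rescaling in (5) preserves the Lipschitz constant of the gradient. So $\nabla U$ is $1$-Lipschitz, and $g_\alpha$ is $2A$-smooth.

Let $y_t$ be the gradient iterates of $g_\alpha$, and let $u_t=\nabla g_\alpha(y_t)$. Since $\lambda A\le1$,

$$
\begin{aligned}
W(y_t)-W(y_{t+1})&\ge\lambda\langle\nabla W(y_t),u_t\rangle-\frac\lambda2\|u_t\|^2\\
&=\frac\lambda2\big(\|\nabla W(y_t)\|^2-\|\nabla U(y_t)\|^2\big)\ge\frac{3\lambda}8\|\nabla W(y_t)\|^2.
\end{aligned} \tag{15}
$$

Thus $W(y_t)$ decays geometrically. Since $\|u_t\|\le\frac32\sqrt{2AW(y_t)}$, the iterates converge. By (8), (14) and (15),

$$
g_\alpha(y_t)-g_\alpha(y_{t+1})\le\frac{27\lambda}8\|\nabla W(y_t)\|^2\le9\big(W(y_t)-W(y_{t+1})\big).
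$$

Summing over $t$ gives

$$
g_\alpha(y)-g_\alpha(\pi(y))\le9W(y)\le9A\|\nabla W(y)\|^2\le36A\|\nabla g_\alpha(y)\|^2.
$$

This is Assumption 2.2 with $\mu=1/(72A)$.

Finally, $g_\alpha\ge-\sigma r^{2k}$. By property 4, the product of the cylinders contains a point $z$ with $W(z)=0$ and $Q(z)\le\frac12$. Equality holds at $S_\alpha z$. ∎

**Proof of Theorem 4.6.** Take $m=16$ and $k=0$, so that $g=W-\sigma\chi(Q)$. Lemma 3.2 gives both assumptions with absolute constants.

Choose each block of $y$ by property 4, with values $v_1,\dots,v_n$, and put $v=\sum_iv_i$. Then $W(y)=0$, and $g=W-\sigma\chi(v+W)$ near $y$. The function $t\mapsto t-\sigma\chi(v+t)$ is increasing because $\sigma\|\chi'\|_\infty\le\frac12$. Since $W\ge0$, the point $y$ is a local minimizer, with value $-\sigma\chi(v)$.

The closure of the set of attainable sums $v$ contains $[0,1]$, and $\chi([0,1])=[0,1]$. So these local minimum values are dense in $[-\sigma,0]$.

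For $p=3$, we have $N=4096$, $r=1/64$ and $Nr^2=1$. For every $i$, the set $Z$ is covered by $N^i$ cylinders of diameter $2\sqrt2\,r^i$. Hence $\mathcal H^2(Z)\le8$. Smoothness outside $Z$ follows from Lemma 3.1. ∎

### A.4 Query Complexity

**Proof of Theorem 4.8(a).** Choose $m\ge16$ with $\log m/\log(4m)\ge1-\eta$. Take $L,\mu$ from Lemma 3.2, and let $c=\sigma r^2$. Let $k\ge0$ be the largest integer with $\sigma r^{2k}>\epsilon$. Then $r^{-2k}\ge c/\epsilon$, so the number of cells is

$$
m^{kp}\ge r^{-(1-\eta)kp}\ge(c/\epsilon)^{(1-\eta)p/2}.
$$

Each $g_\alpha$ belongs to $\mathcal F_p(L,\mu)$, and all its $\epsilon$-optimal points lie in $\mathcal C_\alpha$.

Fix the random seed and run the algorithm on $W$. Its queries and its output meet at most $T+1$ cells. If $\mathcal C_\alpha$ is any other cell, then $g_\alpha=W$ near every query, because the cell is closed. So the run on $g_\alpha$ is identical, and it fails.

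For a uniformly random $\alpha$, the success probability is therefore at most $(T+1)/m^{kp}$. This must be at least $1/2$. ∎

**Proof of Theorem 4.8(b).** Consider a live cube with center $o$ and half-side $\rho=J^{1-i}$ in round $i$. Every point of a child is within $\zeta=\rho\sqrt p/J$ of that child's center.

If a center has gradient norm greater than $L\zeta$, its child contains no critical point. So it contains no global minimizer.

Otherwise $\|\nabla g\|\le2L\zeta$ on the whole cube. By (3),

$$
\|y-\pi(y)\|\le4\kappa\zeta\le\rho/2\qquad\text{on }B(o,\rho).
$$

For any $z\in B(o,\rho/2)$, the continuous map $y\mapsto z+y-\pi(y)$ then sends $B(o,\rho)$ into itself. By Brouwer's theorem it has a fixed point $y$, and so $z=\pi(y)\in K$. Thus $g$ is constant on $B(o,\rho/2)$. This ball contains the central child, since $\zeta\le\rho/8$. If that child contains a global minimizer, its queried center is also a global minimizer.

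Consequently, either a global minimizer has been queried, or one lies in a live cube after round $k$. In the latter case, the center of that cube has been queried, and its value is at most $\min g+\frac{Lp}2J^{-2k}\le\min g+\epsilon$.

The number of queries is at most

$$
J^p\sum_{i=0}^{k-1}(J^p-1)^i\le2J^p(J^p-1)^{k-1}.
$$

The stated bound follows from $k-1<\frac12\log_J\frac{Lp}{2\epsilon}$. ∎

## B. Related Works

**Attraction basins in bilevel optimization.** Liu et al. (2022) introduced Assumption 2.2 and allowed for jumps of the attraction point across basin boundaries. Lemma 2.4 shows that the assumption excludes such jumps. Huang (2024) combined it with second-order regularity, and the comparison between the two settings prompted our question. Our results concern which problems these assumptions cover. They do not use the convergence proofs of either paper.

**Structure of PL functions.** Rebjock and Boumal (2024) showed that the minimizers of a $C^2$ PL function locally form a manifold, and that this can fail for $C^1$ functions. Boumal et al. (2026) described the global structure of $C^\infty$ PL functions through the end-point map of gradient flow. Garrigos (2023) showed that any closed set can be the minimizer set of a nonsmooth PL function. Abbaszadehpeivasti et al. (2023) proved that PL is necessary for linear convergence of gradient descent to the optimal value. In these works the reference value is fixed in advance, whereas in Theorem 4.2 its constancy is the conclusion. Error-bound analyses (Luo and Tseng, 1993; Li and Pong, 2018) allow several critical values, but assume separately that those values are locally separated.

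**Sard-type theorems.** The estimate $|g(E)|\le\frac L4\mathcal H^2(E)$ is classical in form (Norton, 1986). Applied to the whole critical set, it gives nothing when that set has dimension above two. Twice differentiability alone is also insufficient, since Whitney (1935) gave $C^2$ functions on $\mathbb R^3$ that are nonconstant on a critical arc. The new step in Theorem 4.2 uses local PL to discard all critical points that have a Hessian. The case $p\le2$ of Corollary 4.3 also follows from Lemma 2.4 and the Sard theorem of Bates (1993).

**The construction.** The function $h$ follows Whitney's idea. Iterating one rearrangement of small pieces is a device from quasiconformal geometry (Gehring and Väisälä, 1973). Hiding a bump in one of many cells is the standard lower-bound argument for global optimization (Nemirovski and Yudin, 1983). What we add is the pair $(V,q)$ of Lemma 3.1, whose gradient domination lets a bump be hidden at any scale while gradient descent keeps a uniform linear rate from every starting point.
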